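# The Price of a Representer Theorem for Maximal Margin Classification in Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we study what is lost when the maximal margin algorithm for metric spaces may only use distances to the training points. We measure the loss by the factor $\Lambda_n$ by which the norm of a decision function may have to grow if its values on $n$ training points are to be kept. For normed input spaces of dimension at least two we prove a dichotomy. In inner product spaces and in the Manhattan plane, $\Lambda_n$ lies between $\lfloor n/2\rfloor$ and $n$. In every other normed space it grows at least exponentially, however close the norm is to a Euclidean one. The proof turns training sets with many scales into products of projections, and shows that these products grow exponentially unless the unit circle is an ellipse or a parallelogram. We also show that for the Manhattan metric in three dimensions the hard margin itself can shrink by an exponential factor.

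## 1 Introduction

When data are described only by their distances, a natural decision function is a linear combination of distance functions plus a constant. Hein and Bousquet [9] obtained this class from an isometric embedding of the input space into a Banach space, and showed that maximizing the margin there means minimizing the $\ell_1$-norm of the coefficients. The centers of the distance functions range over the whole input space. They remarked that no representer theorem seemed to be available, and restricted the centers to a finite set. If this set is the training set, one obtains the linear programming (LP) machine of Graepel *et al.* [8]. We ask how much this restriction costs, and how the cost depends on the geometry of the input space.

Earlier work mostly concerns whether a representer theorem holds exactly. Von Luxburg and Bousquet [13] treated this question for the Lipschitz norm. Song, Zhang and Hickernell [19] showed, for $\ell_1$-regularized kernel expansions, that it holds precisely when a Lebesgue constant is at most one. They also introduced a relaxed version with a larger constant, which we adapt. Lin, Song and Zhang [12] showed that the exact version fails for some standard multivariate kernels. The learnability of combinations of distance functions was recently studied in [1].

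In approximation theory, distance matrices of $p$-norms are known to be nonsingular for $1<p\le2$, while they can be singular for $p=1$ and for $p>2$ [4, 7, 17]. Stability estimates such as [2, 6] depend on the separation of the points. We allow arbitrary training sets and arbitrary norms, and we know of no earlier classification in this setting.

We first define the cost and state the dichotomy. Then we prove the main result, the exponential lower bound for every norm outside two exceptional cases. It requires neither smoothness nor strict convexity. Next we verify that both cases are true exceptions. One of them is the Hilbert space geometry of the Support Vector Machine (SVM). The other, the Manhattan plane, is an exception for a combinatorial reason. Finally we draw consequences for the hard margin.

## 2 The Representer Constant of a Metric Space

### 2.1 The Two Algorithms

Let $(\mathcal X,d)$ be a metric space, $T\subset\mathcal X$ a finite training set and $Z\subset\mathcal X$ a set of admissible centers. The cost of a function $u:T\to\mathbb R$ is

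$$C_Z(u)=\inf\Big\{\sum_i|\beta_i| \;:\; u=\sum_i\beta_i\,d(z_i,\cdot)+c\ \text{ on }T,\ \ z_i\in Z,\ c\in\mathbb R\Big\},$$

where the sums are finite and $\inf\emptyset=\infty$. For nonconstant labels $y:T\to\{-1,+1\}$ the margin is

$$\rho_Z=\sup\Big\{\min_{x\in T}y(x)u(x)\;:\;C_Z(u)\le1\Big\}.$$

The algorithm of [9] corresponds to $Z=\mathcal X$, and the LP machine to $Z=T$.

**Definition 1.** *For $n\ge2$ the representer constant of $\mathcal X$ is*

$$\Lambda_n(\mathcal X)=\sup\big\{C_T\big(d(z,\cdot)|_T\big)\;:\;T\subset\mathcal X,\ 2\le|T|\le n,\ z\in\mathcal X\big\}.$$

It is nondecreasing in $n$ and does not increase when we pass to a subspace. We write $M_0(T)$ for the signed measures on $T$ with total mass zero, and

$$U\mu(z)=\sum_x\mu_x\,d(x,z)$$

for the potential of $\mu$. For $\mu\in M_0(T)$, the quantity $\sup_{\mathcal X}|U\mu|$ is the norm of the corresponding combination of embedded points in [9].

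**Lemma 1.** *Let $2\le|T|\le n$ and $0\neq\mu\in M_0(T)$.*

*(i) If $\Lambda_n<\infty$, then $C_T\le\Lambda_nC_{\mathcal X}$ and $\rho_{\mathcal X}\le\Lambda_n\rho_T$, and*

$$\sup_{\mathcal X}|U\mu|\le\Lambda_n\max_T|U\mu|. \tag{1}$$

*(ii) If $\mu_xy(x)\ge0$ for all $x\in T$, then $\rho_T\le\max_T|U\mu|\big/\sum_x|\mu_x|$.*

*Proof.* Replacing each $d(z_i,\cdot)$ by an expansion with centers in $T$ gives the first two inequalities. If $u=\sum_i\beta_id(z_i,\cdot)+c$ with $z_i\in T$, then $\sum_x\mu_xu(x)=\sum_i\beta_iU\mu(z_i)$. Hence $|\sum_x\mu_xu(x)|\le C_T(u)\max_T|U\mu|$ whenever $C_T(u)$ is finite. This gives (ii), and with $u=d(z,\cdot)$ it gives (1). □

Since $C_{\mathcal X}(d(z,\cdot))\le1$, the constant $\Lambda_n$ is optimal in the inequality $C_T\le\Lambda_nC_{\mathcal X}$. It is therefore the price of moving all centers to the training set while keeping the values there, and with them every empirical loss. For kernel expansions with the Hilbert space norm of the SVM, the corresponding price is one.

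### 2.2 The Dichotomy for Normed Spaces

We denote by $\ell_p^m$ the space $\mathbb R^m$ with the $p$-norm. A normed plane is isometric to $\ell_1^2$ exactly when its unit circle is a parallelogram.

**Theorem 1.** *Let $\mathcal X$ be a real normed space of dimension at least two.*

*(i) If $\mathcal X$ is an inner product space or is isometric to $\ell_1^2$, then $\lfloor n/2\rfloor\le\Lambda_n(\mathcal X)\le n$ for all $n\ge2$.*

*(ii) In every other case there is a $\gamma>1$, depending on the norm, such that $\Lambda_n(\mathcal X)\ge\gamma^n$ for all $n\ge6$.*

The value $\infty$ is allowed in (ii). Since a finite configuration can be translated and scaled into any ball, the theorem also holds for every subset of $\mathcal X$ with nonempty interior.

The result has a consequence for interpolation by distance functions. Whenever this interpolation is uniquely solvable, the Lagrange functions evaluated at $z$ give an expansion of $d(z,\cdot)$ on $T$. The worst Lebesgue constant for at most $n$ nodes is thus at least $\Lambda_n$. In $\ell_p^2$ with $1<p<2$, for example, interpolation is always possible [4], but it is exponentially unstable in the worst case.

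Part (ii) is proved in Section 3, the upper bound of (i) in Section 4, and its lower bound in Section 5.

## 3 Exponential Growth for General Norms

Until Section 3.3, $\mathcal X$ is a normed plane. The argument follows the scheme

$$\text{training sets}\ \longrightarrow\ \text{products of projections}\ \xrightarrow{\ \text{no exponential growth}\ }\ \text{invariant norm}\ \longrightarrow\ \text{ellipse or parallelogram}.$$

A *norming pair* $(v,f)\in\mathcal X\times\mathcal X^*$ satisfies $\|v\|=\|f\|_*=f(v)=1$. A unit vector $v$ is *smooth* if it belongs to only one norming pair, which we write $(v,f_v)$. Smooth vectors are dense in the unit circle.

We equip $V=\mathbb R\oplus\mathcal X$ with the norm $|(h,x)|=\max(|h|,\|x\|)$. Each norming pair defines a projection of $V$,

$$\Pi_{v,f}(h,x)=(h,x)-\tfrac12\big(h+f(x)\big)\,(1,v),$$

and we put $\Pi_v=\Pi_{v,f_v}$ for smooth $v$. Let $S_k$ be the supremum of the operator norms of all products $\Pi_{v_k}\cdots\Pi_{v_1}$ with smooth $v_i$. This sequence is submultiplicative and satisfies $1\le S_k\le2^k$. Hence

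$$J=\lim_kS_k^{1/k}=\inf_kS_k^{1/k}\ge1.$$

This is the joint spectral radius of Rota and Strang [16].

**Proposition 1.** *For all $k\ge1$ we have $\Lambda_{2k+4}(\mathcal X)\ge S_k\ge J^k$.*

**Proposition 2.** *If $J=1$, there is a norm $N$ on $V$ with $N(\Pi_{v,f}\,\xi)\le N(\xi)$ for all $\xi\in V$ and all norming pairs $(v,f)$.*

**Proposition 3.** *If such a norm exists, the unit circle of $\mathcal X$ is an ellipse or a parallelogram.*

Proposition 2 is an instance of the construction of extremal norms [3, 20]. Proposition 3 resembles Kakutani's characterization of Euclidean spaces by contractive projections [11]. That theorem needs a projection onto every plane, whereas here only a one-parameter family is available.

### 3.1 From Training Sets to an Invariant Norm

*Proof (Proposition 1).* We use the following limit. If $w$ is smooth, $r>0$, $x/\|x\|\to w$ and $\|x\|/r\to\infty$, then for fixed $v$

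$$\frac{\|x-rv\|-\|x\|}{r}\longrightarrow-f_w(v). \tag{2}$$

Indeed, the quotient lies between $-f(v)$ and $-f'(v)$, where $f$ and $f'$ are norming functionals of $x$ and $x-rv$. Both tend to $f_w$, by compactness and the uniqueness of $f_w$.

Fix smooth unit vectors $v_0,\dots,v_k$, and let $(h,e)=\Pi_{v_k}\cdots\Pi_{v_1}(1,v_0)$. By the definition of the projections, $(h,e)=\sum_{i=0}^kc_i(1,v_i)$ with

$$c_0=1,\qquad 2c_l+\sum_{i<l}c_i\big(1+f_{v_l}(v_i)\big)=0\quad(1\le l\le k). \tag{3}$$

As $(h,e)$ lies in the range of $\Pi_{v_k}$, we have $h=-f_{v_k}(e)$. In particular $|(h,e)|=\|e\|$.

For large $R$ put $x_i=R^iv_i$ and

$$\mu=\sum_{i=0}^kc_iR^{-i}(\delta_{x_i}-\delta_0).$$

Then $U\mu(0)=h$. As $R\to\infty$, the quantity $R^{-i}(\|x_l-x_i\|-\|x_l\|)$ tends to $1$ for $i>l$, equals $-1$ for $i=l$, and tends to $-f_{v_l}(v_i)$ for $i<l$. Therefore

$$U\mu(x_l)\longrightarrow h-2c_l-\sum_{i<l}c_i\big(1+f_{v_l}(v_i)\big).$$

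By (3), this limit is $h$ for $l\ge1$ and $h-2$ for $l=0$.

We remove the constant $h$ with a reflected copy of the configuration. Let $z_0=R^{k+1}v_k$, $T_0=\{0,x_0,\dots,x_k\}$ and $T=T_0\cup(z_0-T_0)$. Let $\tilde\mu\in M_0(T)$ be $\mu$ minus its image under $x\mapsto z_0-x$. Then

$$U\tilde\mu(x)=U\mu(x)-U\mu(z_0-x),$$

and this function changes sign under the reflection. For $x\in T_0$, (2) gives $U\mu(z_0-x)\to-f_{v_k}(e)=h$. Thus $\max_T|U\tilde\mu|\to2$.

For fixed $R$ and smooth $w$, (2) also gives $U\tilde\mu(\tau w)\to-2f_w(e)$ as $\tau\to\infty$. Since smooth vectors are dense, $\sup_{\mathcal X}|U\tilde\mu|\ge2\|e\|$. Now (1) yields $\Lambda_{2k+4}\ge|(h,e)|$.

The unit ball of $V$ is the closed convex hull of the vectors $\pm(1,v_0)$ with $v_0$ smooth. Taking the supremum over $v_0,\dots,v_k$ proves the claim. □

*Proof (Proposition 2).* For $\varepsilon>0$ define

$$N_\varepsilon(\xi)=\sup_{k\ge0}\ \sup_{v_1,\dots,v_k}(1+\varepsilon)^{-k}\,|\Pi_{v_k}\cdots\Pi_{v_1}\xi|.$$

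Since $J=1$, this is a finite norm, and $N_\varepsilon(\Pi_v\xi)\le(1+\varepsilon)N_\varepsilon(\xi)$. Rescale it to have maximum one on the unit ball of $V$. By the Arzelà–Ascoli theorem, a subsequence converges as $\varepsilon\to0$ to a nonzero seminorm $N$ with $N\circ\Pi_v\le N$ for all smooth $v$.

The kernel $K$ of $N$ is invariant under all $\Pi_v$. Suppose that it contains some $(h,x)\ne0$. The functionals $(1,f_v)$ span $V^*$, so $h+f_v(x)\neq0$ for some smooth $v$, and then $(1,v)\in K$. If $w$ is smooth and $\|w-v\|<2$, then $1+f_w(v)>0$, so that $(1,w)\in K$ too. Continuing around the unit circle we reach every smooth vector. Hence $K=V$, a contradiction. Thus $N$ is a norm.

For an arbitrary norming pair $(v,f)$, the functional $f$ is a convex combination of limits of $f_w$ along sequences of smooth vectors $w\to v$ [15, Theorem 25.6]. Since $\Pi_{v,f}$ is continuous in $(v,f)$ and affine in $f$, it also contracts $N$. □

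### 3.2 The Planes with an Invariant Norm

On the intersection of the ranges of two projections, a tangent plane of the unit sphere of $N$ is determined by their kernels. These prescribed planes must fit together to form a surface. We show that the resulting integrability condition has only two solutions.

*Proof (Proposition 3).* **Step 1: parametrization.** Identify $\mathcal X$ and $\mathcal X^*$ with $\mathbb R^2$. Moreau's decomposition [15, Section 31], applied to $\frac12\|\cdot\|^2$, writes each $e\in\mathbb R^2$ uniquely as $e=x+g$ with $\|g\|_*=\|x\|$ and $g(x)=\|x\|^2$. Both $x$ and $g$ are odd Lipschitz functions of $e$. For $e=(\cos s,\sin s)$ put

$$v_s=x/\|x\|,\qquad f_s=g/\|x\|.$$

This is a Lipschitz parametrization of all norming pairs, and $(v_{s+\pi},f_{s+\pi})=-(v_s,f_s)$.

Let $[\cdot,\cdot]$ be the determinant and write $f_s=[\,\cdot\,,w_s]$, so that $[v_s,w_s]=1$. The functions $t\mapsto f_s(v_t)$ and $t\mapsto f_t(v_s)$ are maximal at $t=s$. Hence $[\dot v_s,w_s]=[v_s,\dot w_s]=0$ almost everywhere, that is,

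$$\dot v_s=p_sw_s,\qquad \dot w_s=-q_sv_s$$

with bounded measurable $\pi$-periodic functions $p,q$. Since $v_s+f_s$ has polar angle $s$, we have $(p_s,q_s)\neq(0,0)$ almost everywhere.

Define the following functions of $(s,t)$:

$$a=f_t(v_s),\quad b=f_s(v_t),\quad G=[v_s,v_t],\quad H=[w_s,w_t],\quad W=4-(1+a)(1+b).$$

We have $|a|,|b|\le1$, so $W>0$ unless $a=b=1$. The Plücker identity gives $GH=1-ab$. Almost everywhere,

$$\begin{aligned}
\partial_sa&=p_sH, &\partial_sb&=q_sG, &\partial_sH&=-q_sa,\\
\partial_ta&=-q_tG,\quad &\partial_tb&=-p_tH,\quad &\partial_tH&=q_tb.
\end{aligned} \tag{4}$$

**Step 2: the tangent planes.** Put $\alpha_s=(1,v_s)\in V$, $\beta_s=(1,f_s)\in V^*$ and $\Pi_s=\Pi_{v_s,f_s}$. Using the cross product of $\mathbb R^3$, let

$$\xi=\beta_s\times\beta_t\in V,\qquad\eta=\alpha_s\times\alpha_t\in V^*.$$

Since $\beta_s(\alpha_s)=2$, $\beta_t(\alpha_s)=1+a$ and $\beta_s(\alpha_t)=1+b$, the Binet–Cauchy identity gives $\eta(\xi)=W$.

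Suppose that $W>0$. The map $\Pi_s\Pi_t$ fixes $\xi$. It preserves the complementary plane $\ker\eta=\operatorname{span}\{\alpha_s,\alpha_t\}$, where its eigenvalues are $0$ and $(1+a)(1+b)/4\in[0,1)$. Its powers therefore converge to the projection $\zeta\mapsto\eta(\zeta)\xi/W$, which must contract $N$. With $N^*$ the dual norm, this gives $N(\xi)N^*(\eta)\le W$. The reverse inequality always holds, so

$$N(\xi)\,N^*(\eta)=W.$$

It follows that the function $\eta'\mapsto N^*(\eta')-\eta'(\xi)/N(\xi)$ is nonnegative and vanishes at $\eta'=\eta$.

Now $F(s,t)=\log N^*(\eta(s,t))$ is locally Lipschitz on the open set $\{W>0\}$. By the minimum property just shown, $\partial_sF=(\partial_s\eta)(\xi)/W$ wherever both derivatives exist, and likewise for $t$. Using $\dot\alpha_s=(0,p_sw_s)$ and the Binet–Cauchy identity, we obtain almost everywhere on this set

$$\partial_sF=-p_s\,\frac{H(1+b)}{W},\qquad\partial_tF=p_t\,\frac{H(1+a)}{W}. \tag{5}$$

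**Step 3: the integrability condition.** The two fractions in (5) are locally Lipschitz. We can therefore differentiate the first equation in $t$, and the second in $s$, in the sense of distributions. By (4),

$$\partial_tW=q_tG(1+b)+p_tH(1+a),\qquad\partial_sW=-p_sH(1+b)-q_sG(1+a).$$

From $GH=1-ab$ we get $bW-GH(1+b)=-(1-b)^2$, and the same identity with $a$ in place of $b$. This gives

$$\begin{aligned}
W^2\,\partial_t\partial_sF&=p_sq_t(1+b)(1-b)^2+4p_sp_tH^2,\\
W^2\,\partial_s\partial_tF&=p_tq_s(1+a)(1-a)^2+4p_sp_tH^2.
\end{aligned}$$

Distributional derivatives commute, so

$$p_sq_t(1+b)(1-b)^2=p_tq_s(1+a)(1-a)^2$$

almost everywhere on $\{W>0\}$. On $\{W=0\}$ both sides vanish. Replacing $t$ by $t+\pi$ gives the same equation with $(-a,-b)$ in place of $(a,b)$. The sum and the difference of the two equations yield, for almost all $(s,t)$,

$$p_sq_t(1-b^2)=p_tq_s(1-a^2),\qquad p_sq_t\,b\,(1-b^2)=p_tq_s\,a\,(1-a^2). \tag{6}$$

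**Step 4: the parallelogram.** Take absolute values in the first equation of (6) and integrate over $s$. For almost all $t$ we obtain

$$|q_t|\,A(t)=|p_t|\,B(t), \tag{7}$$

where

$$A(t)=\int_0^{2\pi}|p_s|(1-b^2)\,ds,\qquad B(t)=\int_0^{2\pi}|q_s|(1-a^2)\,ds.$$

Suppose that $A(t)=0$ for some $t$. Then $v_s$ is locally constant on the open set $\{s:|f_s(v_t)|<1\}$, so it takes only countably many values there. The image of the complementary set of parameters is compact and dense in the unit circle. Hence every unit vector equals $v_s$ for some $s$ with $f_s(v_t)=\pm1$, and so is joined to $v_t$ or $-v_t$ by a segment contained in the unit circle. Each of these two points lies in at most two maximal segments. The unit circle is thus a symmetric polygon with at most four sides, that is, a parallelogram.

If $B(t)=0$ for some $t$, the same argument applied to $f_s$ shows that the dual unit circle is a parallelogram. Then so is the unit circle of $\mathcal X$.

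**Step 5: the ellipse.** In the remaining case $A$ and $B$ are positive everywhere. By (7) and Step 1, both $p$ and $q$ are nonzero almost everywhere. Then (6) shows that, almost everywhere, either $a=b$ or $a^2=b^2=1$. The continuous function $a-b$ therefore takes values in $\{0,\pm2\}$. It vanishes for $s=t$, so it vanishes identically:

$$f_t(v_s)=f_s(v_t)\quad\text{for all }s,t.$$

Choose a basis $v_{s_1},v_{s_2}$. Every unit vector $x=v_t=x_1v_{s_1}+x_2v_{s_2}$ satisfies

$$1=f_t(x)=x_1f_{s_1}(x)+x_2f_{s_2}(x).$$

The right-hand side is a quadratic form in $x$. By homogeneity it equals $\|x\|^2$ everywhere, and the unit circle is an ellipse. □

### 3.3 Reduction to the Plane

**Lemma 2.** *Under the assumption of Theorem 1 (ii), $\mathcal X$ has a two-dimensional subspace whose unit circle is neither an ellipse nor a parallelogram.*

*Proof.* We may assume $\dim\mathcal X\ge3$. Suppose that there is no such subspace. By the theorem of Jordan and von Neumann [10], a space whose planes are all Euclidean is an inner product space. So some plane is isometric to $\ell_1^2$. Let $Y$ be a three-dimensional subspace containing it. The planes of $Y$ form a connected set, in which those isometric to $\ell_2^2$ and those isometric to $\ell_1^2$ form disjoint closed subsets. Hence all planes of $Y$ are isometric to $\ell_1^2$.

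Let $v$ be a smooth unit vector of $Y$, with face $Q=\{x\in Y:\|x\|=f_v(x)=1\}$. In each plane through $v$, this vector lies in the interior of a side of the unit parallelogram. That side is the intersection of the plane with $Q$, and it has length $2$. Thus $Q$ is a planar convex body, and all its chords through $v$ have length $2$.

Every relative interior point of $Q$ is smooth, so the same holds for all chords which meet the relative interior. But near an exposed point, a planar convex body has arbitrarily short chords of this kind. This is a contradiction. □

*Proof (Theorem 1 (ii)).* Take the plane given by Lemma 2. By Propositions 2 and 3 its joint spectral radius satisfies $J>1$. For $n\ge6$, Proposition 1 gives $\Lambda_n(\mathcal X)\ge J^{\lfloor n/2\rfloor-2}\ge J^{n/7}$. □

## 4 The Two Exceptional Cases

We now check that neither case left open by Proposition 3 can be removed from the theorem. In both we expand $d(z,\cdot)$ on $T$ with coefficients of absolute value at most one. This is trivial for $z\in T$, so we assume $z\notin T$.

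**Proposition 4.** *If $\mathcal X$ is an inner product space, then $\Lambda_n(\mathcal X)\le n$.*

**Proposition 5.** *We have $\Lambda_n(\ell_1^2)\le n$, and $\Lambda_n(\ell_1^m)\le n\,m^{n/2}$ for every $m$.*

For $m\geq3$ the last bound shows that the exponential rate in Theorem 1 (ii) cannot in general be replaced by a faster one.

The first proof uses that a positive definite kernel can remain positive when weighted by a power of the distance to a point. Mayboroda and Maz'ya [14] use this idea for the biharmonic equation. The second proof rests on the known principle that a weighted least squares solution is a convex combination of solutions of square subsystems [5].

*Proof (Proposition 4).* Schoenberg [17] proved that $\sum\mu_x\mu_{x'}\|x-x'\|<0$ for every nonzero finitely supported $\mu$ of total mass zero. Therefore the square linear system

$$\sum_{x\in T}\lambda_x=1,\qquad\sum_{x\in T}\lambda_x\,d(x,\cdot)+c=d(z,\cdot)\ \text{ on }T \tag{8}$$

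has a unique solution. We show that every $|\lambda_x|\le1$. After a translation the point in question is $0$. Write $\lambda=\lambda_0$ and $T'=T\setminus\{0\}$, and suppose that $|\lambda|>1$.

By Schoenberg's result, $k(x,x')=\frac12(\|x\|+\|x'\|-\|x-x'\|)$ is the Gram matrix of linearly independent vectors $\phi_x$, $x\in T'\cup\{z\}$. Squaring the equation $\|x-x'\|=\|x\|+\|x'\|-2k(x,x')$ gives

$$(\|x\|+\|x'\|)\,k(x,x')=k(x,x')^2+\tfrac12\|x\|\|x'\|+\tfrac12\langle x,x'\rangle. \tag{9}$$

Let $g=\sum\mu_x\phi_x$ satisfy $\langle g,\phi_x\rangle=1$ for all $x\in T'\cup\{z\}$. Put $A=\sum\mu_x\,\phi_x\otimes\phi_x$ and $M=\sum\mu_x\|x\|$. Summing (9) against $\mu_x\mu_{x'}$ gives

$$2M=\|A\|_{HS}^2+\tfrac12M^2+\tfrac12\Big\|\sum\mu_xx\Big\|^2,$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Hence $\|A\|_{HS}^2\le2M-M^2/2\le2$.

Let $L=\operatorname{span}\{\phi_x:x\in T'\}$. Subtracting the equations (8) at $0$ and at the points of $T'$ shows that $\chi=\sum_{T'}\lambda_x\phi_x$ is the orthogonal projection of $\phi_z$ onto $L$. Put

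$$\psi=\phi_z-\chi,\qquad\sigma=\|\psi\|>0,\qquad\kappa=\lambda^2\|\chi\|^2/\sigma^2.$$

The orthogonal projection $\omega$ of $g$ onto $L$ satisfies $\langle\omega,\phi_x\rangle=1$ on $T'$, so $\langle\omega,\phi_z\rangle=\langle\omega,\chi\rangle=1-\lambda$. From $g=\omega+\mu_z\psi$ and $\langle g,\phi_z\rangle=1$ we get $\mu_z=\lambda/\sigma^2$. Consequently

$$A\psi=\lambda(\psi+\chi),\qquad A\omega=g-\mu_z\lambda\phi_z,\qquad\langle A\omega,\omega\rangle=\|\omega\|^2-\frac{\lambda^2(1-\lambda)}{\sigma^2}.$$

Since $|\lambda|>1$, we have $1-\lambda\le(1-\lambda)^2\le\|\omega\|^2\|\chi\|^2$. Thus $\theta=\langle A\omega,\omega\rangle/\|\omega\|^2$ is at least $1-\kappa$. Decomposing the symmetric operator $A$ into blocks along $\mathbb R\psi\oplus L$, we find

$$\|A\|_{HS}^2\ge\lambda^2+2\kappa+\theta^2\ge\lambda^2+2\kappa+2\theta-1\ge\lambda^2+1>2,$$

a contradiction. □

*Proof (Proposition 5).* Let $P=T\cup\{z\}$, and let $\mathcal S$ be the finite family of sets $\{x\in P:x_j\le\tau\}$ with $1\le j\le m$ and $\tau\in\mathbb R$. There are weights $w_S\ge0$ such that $d(x,x')=\sum_Sw_S(1_S(x)-1_S(x'))^2$ on $P$. For $\nu\in M_0(P)$ and $x\in P$ this gives

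$$U\nu(x)=\sum_Sw_S\,\nu(S)\big(1-2\cdot1_S(x)\big).$$

Minimize $\sum_Sw_S\nu(S)^2$ over $\nu\in M_0(P)$ with $\nu_z=1$. Among the minimizers choose one with least $\sum_x|\nu_x|$. The first order condition is

$$\sum_Sw_S\,\nu(S)\,\zeta(S)=0\quad\text{for all }\zeta\in M_0(T). \tag{10}$$

It says that $U\nu$ is constant on $T$. So the numbers $-\nu_x$, $x\in T$, are the coefficients of an expansion of $d(z,\cdot)$, and it remains to bound them.

Let $Q$ be the polyhedron of all $\nu'\in M_0(P)$ with $\nu'_z=1$ such that $\nu'(S)$ is a nonnegative multiple of $\nu(S)$ whenever $S\in\mathcal S$ or $S$ is a singleton. If $\zeta\ne0$ were a recession direction of $Q$, all terms in (10) would be nonnegative, which forces $w_S\zeta(S)=0$ for every $S\in\mathcal S$. For small $\varepsilon>0$, the measure $\nu-\varepsilon\zeta$ would then be a minimizer with smaller $\ell_1$-norm. Hence $Q$ is bounded, and $\nu$ is a convex combination of its vertices.

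Let $\nu'$ be a vertex. Once its zero entries and $\nu'_z=1$ are fixed, its other entries are uniquely determined by those equations $\nu'(S)=0$, $S\in\mathcal S$, which it satisfies. For each coordinate $j$, the sets in these equations form a chain from $\emptyset$ to $P$. Replace each chain by its consecutive differences, which partition $P$. The resulting equivalent system has a $0/1$ matrix with exactly $m$ ones in each column, one for each partition.

By Cramer's rule, each nonzero entry of $\nu'$ on $T$ is, up to sign, a minor of order at most $n$ of this matrix divided by a nonzero integer. Hadamard's inequality bounds it by $m^{n/2}$. For $m=2$ the matrix is the incidence matrix of a bipartite multigraph. It is totally unimodular, so the bound improves to $1$. □

## 5 Consequences for the Hard Margin

The constant $\Lambda_n$ refers to arbitrary prescribed values on the training set, while the hard margin problem imposes only inequalities. Lower bounds for $\Lambda_n$ therefore do not automatically carry over to the margin. The next theorem shows that both growth rates nevertheless occur there.

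**Theorem 2.** *(i) In $\ell_2^2$ and in $\ell_1^2$, for every $n\ge2$ and $\varepsilon>0$, there is a labelled set of at most $n$ points with $\rho_{\mathcal X}\ge1$ and $\rho_T\le(1+\varepsilon)/\lfloor n/2\rfloor$.*

*(ii) In $\ell_1^3$, for every $k\ge1$, there is a labelled set of $n=6k+2$ integer points with $\rho_{\mathcal X}>0$ and $\rho_T\le n2^{-k}\rho_{\mathcal X}$.*

*Proof.* (i) We may replace $\ell_1^2$ by the isometric space $\ell_\infty^2$. Take the points $(iR,\pm1)$, $1\le i\le\lfloor n/2\rfloor$, labelled by their second coordinate. In both norms $d((0,-\tau),x)-\tau\to x_2$ as $\tau\to\infty$, so $\rho_{\mathcal X}\ge1$. For $\mu_x=y(x)$ we have $\max_T|U\mu|\to2$ as $R\to\infty$. The claim follows from Lemma 1 (ii).

(ii) Let $T_0$ consist of the $n/2=3k+1$ points

$$a_i=(i,i,i),\quad b_i=(i,0,i+1),\quad c_i=(0,i,i+1)\quad(1\le i\le k),\qquad a_{k+1}=(0,0,k+1),$$

and let $T=T_0\cup(-T_0)$. Let $M$ be the square matrix whose rows are the indicators of the nonempty sets $\{x\in T_0:x_j\ge l\}$, indexed by $j\in\{1,2,3\}$ and integers $l\ge1$. The corresponding level sets $\{x_j=l\}$ are

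$$\{a_1\},\qquad\{a_i,b_i\},\quad\{a_i,c_i\},\quad\{b_i,c_i,a_{i+1}\}\quad(1\le i\le k).$$

By induction on $i$, a measure which vanishes on all these sets is zero. So $M$ is invertible. The measure with masses $2^{i-1}$ at $a_i$ and $-2^{i-1}$ at $b_i$ and $c_i$ vanishes on all of them except $\{a_1\}$, and $M$ maps it to a standard basis vector. The least singular value of $M$ therefore satisfies $0<\sigma\le2^{-k}$.

Choose $\mu\ne0$ with $M^{\top}M\mu=\sigma^2\mu$, and labels on $T_0$ with $y(x)\mu_x\ge0$. Extend $\mu$ and $y$ to odd functions on $T$. For $x,x'\in T_0$,

$$\|x+x'\|_1-\|x-x'\|_1=2\sum_j\min(x_j,x'_j)=2(M^\top M)_{xx'}.$$

Hence $U\mu(x)=-2\sigma^2\mu_x$ on $T$, and Lemma 1 (ii) gives $\rho_T\le\sigma^2$.

Let $e_j$ be the standard basis vectors of $\mathbb R^3$. The function $g_{j,l}(x)=\frac12(\|x+le_j\|_1-\|x-le_j\|_1)$ is odd and equals $\min(x_j,l)$ on $T_0$. So $g_{j,l}-g_{j,l-1}$ is an odd extension of row $(j,l)$ of $M$, with cost $C_{\mathcal X}$ at most $2$. Write $y|_{T_0}=M^\top\theta$. Then $\|\theta\|_1\le\sqrt{n/2}\,\|\theta\|_2\le n/(2\sigma)$, so $C_{\mathcal X}(y)\le n/\sigma$ and $\rho_{\mathcal X}\ge\sigma/n$. Together with $\rho_T\le\sigma^2\le2^{-k}\sigma$ this proves (ii). □

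By Lemma 1, part (i) gives $\Lambda_n\ge\lfloor n/2\rfloor$ in both exceptional cases. This completes the proof of Theorem 1.

We can also compare the LP machine with the SVM. Suppose that $-d^2$ is conditionally positive definite, so that $\mathcal X$ embeds isometrically into a Hilbert space [18]. On a finite set, every linear functional of norm one is a limit of distance functions minus constants. If the SVM separates $n$ training points by a hyperplane at distance $\rho$ from them, Proposition 4 applied to the Hilbert space therefore gives $\rho_T\ge\rho/n$. The example in Theorem 2 (i) shows that this has the right order.

## 6 Conclusion and Perspectives

We have determined the normed spaces in which the centers of the maximal margin algorithm can be moved to the training set at polynomial cost. In dimension at least two the answer is:

$$\begin{array}{lcl}
\text{inner product spaces and }\ell_1^2&\longrightarrow&\lfloor n/2\rfloor\le\Lambda_n\le n,\\[3pt]
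\text{all other normed spaces}&\longrightarrow&\Lambda_n\ge\gamma^n\ \text{ for some }\gamma>1\text{ and all }n\ge6.
\end{array}$$

No intermediate growth occurs. The Banach space construction of [9] applies to every metric. Yet among normed spaces, apart from the Manhattan plane, it has a representer theorem at polynomial cost only where the SVM applies as well.

Some questions remain open. Our proof gives no estimate of $\gamma$ in terms of the distance of the norm from the exceptional ones, and the bounds in the exceptional cases differ by a factor of about two. For the hard margin we have exhibited linear and exponential losses, but we have not classified the norms for which each occurs.
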